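\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Minimum Age of Information with Poisson Energy Harvesting and No Feedback, Uniformly in Battery Size and Erasure Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Age of Information measures how outdated a receiver's view of a remote source is. We consider a sensor that stores Poisson energy arrivals in a battery of $B$ units and receives no feedback. Each update is delivered instantly with probability $p$, independently of the others. We estimate the minimum average age over all online policies, uniformly in $B$ and $p$. At unit harvesting rate it equals $1/p-G((B-1)\sqrt p)+O(p)$, where $G$ is an explicit function increasing from $0$ to $1/2$. It also equals $\frac{2-p}{2p}\big(1+\pi^2/(B+O(p^{-1/2}))^2\big)$. The implied constants are absolute. Together, these formulas give the cost of a finite battery with vanishing relative error whenever $B/p\to\infty$. As $p\to0$, a battery of order $p^{-1/2}$ is necessary and sufficient to obtain a constant fraction of the possible gain over the zero-wait policy, and a unit battery gains only $\exp(-(1+o(1))\ln^2(1/p)/(2p))$.
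\end{abstract}

\section{Introduction}

The \emph{Age of Information} at a monitor is the time since the generation of the newest update it holds \cite{Kaul2012}. It is now a standard measure of timeliness, and \cite{survey} surveys its use. Its minimization for sources powered by harvested energy was taken up in \cite{BCU2015,Yates2015}.

Bacinoglu and Uysal-Biyikoglu \cite{BU2017} posed the problem for Poisson energy arrivals of rate $\mu_H$, a battery of size $B$, and an erasure channel with success probability $p$ and no feedback. Let $\bar\Delta_B^*(\mu_H,p)$ denote the minimum average age. Their main theorem evaluates it at one point of the $(B,p)$ plane: $\mu_H\bar\Delta_1^*(\mu_H,1)=2W(1/\sqrt2)$, where $W$ is the Lambert function. For general $B$ and $p$ they placed $\mu_H\bar\Delta_B^*$ between $1/(2p)$ and the zero-wait value $1/p$.

For the lossless channel, Wu, Yang and Wu \cite{Wu2018} obtained the same unit battery solution and showed that a finite battery costs $O((\log B/B)^2)$. Optimal thresholds for every $B$ were characterized by Arafa, Yang, Ulukus and Poor \cite{Arafa2020} and by Bacinoglu, Sun, Uysal and Mutlu \cite{BSUM2019}. The latter observed that $B=2$ already gives more than half of the reduction in age that a larger battery can bring.

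With erasures, the closest results concern the two extreme battery sizes. Feng and Yang \cite{Feng2021} found the value $(2-p)/(2p\mu_H)$ for $B=\infty$. For $B=1$, Arafa et al.\ \cite{Arafa2022} optimized over rules in which each inter-update time depends only on the latest energy waiting time. They found zero-wait to be the best such rule when $p\le1/2$.

In this paper, $B$ and $p$ vary together. We show that the battery level and the expected age can be merged into a single variable, so that the exact minimum is determined by one scalar integral equation (Proposition~\ref{prop:opt}). We then estimate its solution by comparison arguments. The concave envelope argument below is in the spirit of \cite{ALL}, and the correction terms follow the perturbed test function idea \cite{Evans}. Tangent profiles like ours are known from the problem of confining a Brownian motion to an interval at least quadratic cost \cite{LS}.

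Our contributions, stated for $\mu_H=1$, are the following. The main result, Theorem~\ref{thm:lossy}, gives $\bar\Delta^*_B$ in closed form within $O(p)$, for all $B$ at once. It shows that the battery acts through the single parameter $(B-1)\sqrt p$. Theorem~\ref{thm:large} shows that the excess over the infinite battery value is $\frac{2-p}{2p}\pi^2/(B+O(p^{-1/2}))^2$ for all $B$ and $p$. At $p=1$ this replaces the bound of \cite{Wu2018} by $\pi^2/(2B^2)+O(B^{-3})$. Corollary~\ref{cor:all} joins the two into one formula for the excess, asymptotically exact whenever $B/p\to\infty$. The constants in these error terms are absolute, but we do not compute them. For the unit battery, Theorem~\ref{thm:unit} gives an exact equation for every $p<1$. It shows that zero-wait is never optimal among all online policies, although the margin is very small for small $p$.

\section{System Description}

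We use the model of \cite{BU2017}. Energy units arrive according to a Poisson process $N_H$ of rate $\mu_H$. The battery level is $E(t)\in\{0,\dots,B\}$ with $1\le B<\infty$, and a unit arriving when $E(t-)=B$ is lost. An update uses one unit. It is delivered instantly with probability $p\in(0,1]$ and erased with probability $q=1-p$, independently of everything else. The age $\Delta(t)$ is the time since the last delivered update. We take $\Delta(0)=0$ and, for convenience, $E(0)=B$.

The sensor never learns which updates were erased. Its conditional expectation $\hat\Delta(t)$ of the age grows with slope one and is multiplied by $q$ at each update. The average age is
\[
\bar\Delta=\limsup_{T\to\infty}\frac1T\,\E\int_0^T\Delta(t)\,dt=\limsup_{T\to\infty}\frac1T\,\E\int_0^T\hat\Delta(t)\,dt .
\]

\section{Minimizing Average Age}

\begin{definition}
An online policy chooses update times causally from the energy arrivals and private randomness, and updates only when the battery is nonempty. The infimum of $\bar\Delta$ over online policies is $\bar\Delta_B^*(\mu_H,p)$. The threshold policy $(\tau_1,\dots,\tau_B)$ updates whenever $E(t)\ge1$ and $\hat\Delta(t)\ge\tau_{E(t)}$. The zero-wait policy has all thresholds equal to zero.
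\end{definition}

By rescaling time, we take $\mu_H=1$ except where it is displayed. Under zero-wait, $\hat\Delta(t)=\int_0^tq^{N_H(t)-N_H(s)}ds$ has the law of $\int_0^tq^{N_H(s)}ds$. This integral increases to
\begin{equation}\label{eq:Z}
Z=\sum_{i\ge0}q^iT_i ,
\end{equation}
where the $T_i$ are independent unit exponentials. So zero-wait has average age $\E Z=1/p$, as found in \cite{BU2017}.

\begin{remark}\label{rem:cont}
$\bar\Delta_B^*(1,p)\to\bar\Delta_B^*(1,1)$ as $p\to1$.
\end{remark}
\begin{proof}
If the updates cut $[0,T]$ into intervals of lengths $L_i$, then $\int_0^T\hat\Delta=\frac12\sum_iL_i^2+\sum_{j<i}q^{i-j}L_iL_j$. This lies between $\frac12\sum_iL_i^2$ and $(\frac12+\frac qp)\sum_iL_i^2$.
\end{proof}

We therefore assume $0<p<1$ in the proofs. Theorems~\ref{thm:lossy} and~\ref{thm:large} extend to $p=1$ by taking limits.

\subsection{A Scalar State}

Let $Y(t)=q^{E(t)}\hat\Delta(t)$. This is the expected age that would remain if all stored energy were spent at once, so an update does not change it. It grows at rate $q^{E(t)}$ and is multiplied by $q$ when an energy unit is stored. For $g\in C^1[0,\infty)$ and $0\le e\le B$, put
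\[
a_e=q^{-e}y,\qquad H_eg(y)=a_e+q^eg'(y)-\one_{\{e<B\}}\big(g(y)-g(qy)\big),\qquad Hg=\min_eH_eg .
\]
Since $Y(t)\le t$, compensating the Poisson jumps gives, under any online policy,
\begin{equation}\label{eq:dynkin}
\E\int_0^T\hat\Delta(t)\,dt+\E g(Y(T))-g(0)=\E\int_0^TH_{E(t)}g(Y(t))\,dt .
\end{equation}

\begin{lemma}\label{lem:lower}
If $g'$ is bounded and $Hg\ge\lambda$ on $[0,\infty)$, then $\bar\Delta_B^*\ge\lambda$.
\end{lemma}
\begin{proof}
If a policy has $\bar\Delta<\infty$, then $\E Y(T)\le\E\hat\Delta(T)$ is bounded along some sequence $T\to\infty$. Divide (\ref{eq:dynkin}) by $T$ along that sequence.
\end{proof}

In terms of $u=h'$, the equation $Hh=\lambda$ reads
\begin{equation}\label{eq:ivp}
u(y)=\max_{0\le e\le B}q^{-e}\big(\lambda-a_e+\one_{\{e<B\}}w(y)\big),\qquad w(y)=\int_{qy}^yu .
\end{equation}
The right side is nondecreasing in $u$ and $\lambda$. Replacing $u$ by $\tilde u$ changes it by at most $q^{-B}\int_0^y|u-\tilde u|$. Hence Picard iteration converges locally uniformly, from any continuous starting function, to a unique continuous solution $u_\lambda$. This solution is nondecreasing and locally uniformly continuous in $\lambda$. Note that $w'(y)=u(y)-qu(qy)$. Define
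\[
\lambda^*=\inf\{\lambda:\ u_\lambda\ge0\text{ on }[0,\infty)\}.
\]

\begin{lemma}\label{lem:shoot}
We have $0<\lambda^*\le\bar\Delta_B^*$, and $u_{\lambda^*}$ is positive and nonincreasing. If $g'\ge0$ and $Hg\le\lambda$ on $[0,\infty)$, then $\lambda^*\le\lambda$.
\end{lemma}
\begin{proof}
For the last claim, $Hg\le\lambda$ means that the Picard iterates started from $g'$ increase. Thus $u_\lambda\ge g'\ge0$.

A nonnegative solution has no zero. Indeed, at a zero every term in the maximum (\ref{eq:ivp}) would be nonpositive with negative derivative, because $w'\le0$ there, and $u$ would then become negative. In particular, $u_\lambda\ge0$ forces $\lambda>0$.

Now let $0<\lambda<\lambda^*$. Let $\bar y>0$ be the first zero of $u=u_\lambda$, and let $h(y)=\int_0^yu$. The function $g(y)=h(\min(y,\bar y))$ satisfies $H_eg(y)\ge H_eh(\bar y)\ge\lambda$ for $y\ge\bar y$. Lemma~\ref{lem:lower} gives $\lambda\le\bar\Delta^*_B$. Hence $\lambda^*\le\bar\Delta^*_B\le1/p$. By continuity the infimum defining $\lambda^*$ is attained, so $u_{\lambda^*}>0$ and $\lambda^*>0$.

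We claim that $h$ is concave on $[0,\bar y]$. Otherwise, let $\bar h$ be its least concave majorant there, and let $x>0$ be the smallest maximizer of $\bar h-h$. Then $x=\vartheta y+(1-\vartheta)z$ for points $y<x<z$ at which a line lying above $h$ touches $h$, and this line equals $\bar h$ on $[y,z]$. Its slope is $s=u(x)>0$. We have $u(y)\le s\le u(z)$. So $z<\bar y$, and therefore $u(z)=s$.

Let $e$ attain the minimum in $Hh(x)$. The function
\[
v\mapsto q^{-e}v+q^es-\one_{\{e<B\}}w(v)
\]
equals $\lambda$ at $x$ and is at least $\lambda$ at $y$ and $z$. For $e=B$ it is strictly increasing, which is impossible. For $e<B$ we get $\vartheta w(y)+(1-\vartheta)w(z)\le w(x)$, that is,
\[
\bar h(x)-h(x)\le\vartheta h(qy)+(1-\vartheta)h(qz)-h(qx)\le\bar h(qx)-h(qx).
\]
This contradicts the choice of $x$. Finally, $\bar y\to\infty$ as $\lambda\uparrow\lambda^*$, since $u_{\lambda^*}>0$. So $u_{\lambda^*}$ is nonincreasing.
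\end{proof}

From now on $\lambda=\lambda^*$, and $u,h,w$ are the corresponding functions. Let
\[
P(a)=(1+q)a(1-qa/2)-\lambda(1-qa).
\]

\begin{proposition}\label{prop:opt}
There are points $0=y_{B+1}<y_B<\dots<y_1<y_0=\infty$ such that $e$ attains the maximum in (\ref{eq:ivp}) on $[y_{e+1},y_e]$. Put $\tau_e=q^{-e}y_e$. Then:

(i) $\tau_B$ is the smaller root of $P$. For $1\le e<B$, we have $\tau_e=q^{e-1}u(y_e)$ and $(1+q)\tau_e=\lambda+w(y_e)$.

(ii) $w$ is strictly increasing on $[0,\tau_1]$, and $\tau_1>\dots>\tau_B$.

(iii) $1/p\le u\le q^{-B}\lambda$. If $B\ge2$, then $p\tau_1\le4$.

(iv) $\bar\Delta_B^*=\lambda$, and the threshold policy $(\tau_1,\dots,\tau_B)$ attains it.
\end{proposition}
\begin{proof}
(i) The differences
\[
d_e=H_eh-H_{e-1}h=p(a_e-q^{e-1}u)+\one_{\{e=B\}}w
\]
are strictly increasing in $e$. For $e<B$, Lemma~\ref{lem:shoot} shows that $d_e$ increases strictly in $y$ from a negative value to $+\infty$. Let $y_e$ be its zero.

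For $e=B$, put $u_\circ=q^{-B}(\lambda-a_B)$, so that $u\ge u_\circ$. Substituting $u_\circ$ for $u$ turns $d_B$ into $(p/q)P(a_B)$. The quadratic $P$ is concave, negative at $0$, and positive at $\lambda$ and at $1/q$. So its smaller root $\tau_B$ lies in $(0,\min(\lambda,1/q))$. Put $y_B=q^B\tau_B$. Then $u_\circ$ solves (\ref{eq:ivp}) on $[0,y_B]$, and by uniqueness
\begin{equation}\label{eq:dB}
d_B=(p/q)P(a_B)\le0\quad\text{on }[0,y_B].
\end{equation}
Suppose $d_B(y)\le0$ at some $y>y_B$. Then $u(y)=u_\circ(y)>0$, so $\tau_B<a_B<\lambda$. Now $u\ge u_\circ$ gives $d_B(y)\ge(p/q)P(a_B)>0$, a contradiction.

Thus each $d_e$ changes sign only at $y_e$. Monotonicity in $e$ orders these points and identifies the maximizers. The formulas for $e<B$ restate $d_e(y_e)=0$ and $H_eh(y_e)=\lambda$.

(ii) We have $w'(0)>0$. Suppose $w'$ has a first zero $y\le\tau_1$. Since $qy\le y_1$, some $e\ge1$ attains the maximum at $qy$. Using the term $e-1$ at $y$ gives
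\[
w'(y)=u(y)-qu(qy)\ge q^{1-e}\big(w(y)-w(qy)\big)>0,
\]
a contradiction. The order of the thresholds now follows from (i), because $P(\tau_B)=0$ and $q\tau_B<1$ imply $(1+q)\tau_B<\lambda$.

(iii) For $y\ge y_1$ we have $u=\lambda-y+w$. Dividing by $y$ and letting $y\to\infty$ shows that $u$ decreases to $1/p$. Also $u(0)=q^{-B}\lambda$. If $B\ge2$, then (i) and (ii) give $u(y)\ge(1+q)\tau_1-y$ on $[q\tau_1,\tau_1]$. Hence
\[
p\tau_1^2/2\le w(\tau_1)=\tau_1+u(\tau_1)-\lambda\le2\tau_1 .
\]

(iv) Let $n(y)=\#\{1\le e\le B:y<y_e\}$. The policy updates exactly when $E>n(Y)$. By (ii), $y_{e+1}\le qy_e$, so $n(qy)\le n(y)+1$. Thus $E=n(Y)$, which holds initially, is preserved both at arrivals and between them. With $g=h\ge0$, the right side of (\ref{eq:dynkin}) is $\lambda T$, so $\bar\Delta\le\lambda$. Lemma~\ref{lem:shoot} gives the converse.
\end{proof}

\subsection{Unit Battery}

\begin{theorem}\label{thm:unit}
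For $0<p<1$ and $Z$ as in (\ref{eq:Z}), $\mu_H\bar\Delta_1^*(\mu_H,p)$ is the unique root $\lambda$ of
\begin{equation}\label{eq:unit}
\frac1p-\lambda=\frac pq\,\E\Big[\Big(\lambda(1-Z)-\frac{1+q}{2q}Z(2-Z)\Big)^+;\ Z<1\Big].
\end{equation}
The gain $1/p-\lambda$ is positive, and $\ln(1/p-\lambda)\sim-\ln^2(1/p)/(2p)$ as $p\to0$.
\end{theorem}
\begin{proof}
Apply (\ref{eq:dynkin}) with $g=h$ to the zero-wait policy, divide by $T$, and let $T\to\infty$. Since $H_0h$ grows at most linearly, we get $\E H_0h(Z)=1/p$. By (\ref{eq:dB}), $H_0h(y)-\lambda$ equals $-(p/q)P(y/q)$ for $y<y_1$ and vanishes elsewhere. On $[0,1)$, $P(y/q)$ is negative exactly for $y<y_1$. This proves (\ref{eq:unit}). Its left side decreases in $\lambda$ and its right side is nondecreasing, so the root is unique. The right side is positive because $Z$ has mass near $0$.

By Proposition~\ref{prop:opt}, $q/p\le\lambda\le1/p$. For small $p$, the gain therefore lies between $\frac12\Pr(Z<\frac14)$ and $\Pr(Z<1)/q$. Put $\delta=\ln(1/q)\sim p$ and $L=\ln(1/\delta)$.

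Bounding the joint density of the first $n$ terms of $Z$ gives $\Pr(Z<1)\le q^{-n(n-1)/2}/n!$. For $n=\lceil L/\delta\rceil$, the logarithm of this bound is at most $\delta n^2/2-n(L-1)\sim-L^2/(2\delta)$.

For the other direction take $n=\lceil2L/\delta\rceil$. The sum $\sum_{i\ge n}q^iT_i$ has mean $o(1)$, so it is below $1/8$ with probability at least $1/2$. Also $\Pr(q^iT_i<\frac1{8n})\ge\frac12\min(1,\frac{q^{-i}}{8n})$. By independence,
\[
\ln\Pr(Z<\tfrac14)\ge-(n+1)\ln2-\sum_{i\ge0}(\ln(8n)-i\delta)^+\sim-\frac{L^2}{2\delta}.\qedhere
\]
\end{proof}

The density of $Z$ is a known $q$-series \cite{BY}. Equation (\ref{eq:unit}) is the counterpart, for a lossy channel, of the equation $\lambda^2=2e^{-\lambda}$ behind the Lambert formula of \cite{BU2017}.

\subsection{Frequent Erasures}

For $s\ge0$, let
\[
M(s)=e^{s^2}\int_s^\infty e^{-v^2}dv=\int_0^\infty e^{-v^2-2sv}dv .
\]
Then $M'=2sM-1$, and each $(-1)^jM^{(j)}$ is positive, decreasing and $O((1+s)^{-j-1})$. Let $\alpha_*\approx0.53$ solve $M(\alpha_*)=\alpha_*$. Since $M(s)<1/(2s)$, we have $\alpha_*^2<1/2$.

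\begin{definition}
The function $G$ is given parametrically by $G(\beta)=c$, where $0\le\alpha<\alpha_*$ and
\begin{equation}\label{eq:G}
c=\frac{\alpha}{2M(\alpha)},\qquad\gamma=\frac12-c,\qquad\beta=\frac2{\sqrt\gamma}\arctan\frac\alpha{\sqrt\gamma}-2\alpha .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:G}
$G$ is an increasing bijection from $[0,\infty)$ to $[0,1/2)$, and $\beta G'(\beta)\le1$. Moreover, $G(\beta)=\beta/(2\sqrt\pi)+O(\beta^2)$ as $\beta\to0$, and $\frac12-G(\beta)\sim\pi^2/\beta^2$ as $\beta\to\infty$.
\end{lemma}
\begin{proof}
The function $c(\alpha)$ increases from $0$ to $1/2$. Since $\beta=2\int_0^\alpha(\gamma+s^2)^{-1}ds-2\alpha$ and $\gamma+\alpha^2<1$,
\[
\frac{d\beta}{d\alpha}=\frac2{\gamma+\alpha^2}-2+2c'(\alpha)\int_0^\alpha\frac{ds}{(\gamma+s^2)^2}>\beta c'(\alpha).
\]
As $\alpha\to0$, we have $\beta=2\alpha+O(\alpha^2)$ and $c=\alpha/\sqrt\pi+O(\alpha^2)$. As $\alpha\to\alpha_*$, we have $\gamma\to0$ and $\beta\sqrt\gamma\to\pi$.
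\end{proof}

Next we build an approximate solution of (\ref{eq:ivp}). Fix $\beta\ge0$, with $\alpha,c,\gamma$ as in (\ref{eq:G}), and let $x_0=\beta/2+\alpha$. Define odd functions $\nu,\eta,\ell,r$ and an even function $\chi$ by setting, for $x\ge0$,
\[
\nu=(x-\beta/2)^+,\qquad
(\eta,\ell)=\begin{cases}\big(\sqrt\gamma\tan(\sqrt\gamma x),\ \eta\big),&x\le x_0,\\ \big(\nu/2+cM(\nu),\ \nu\big),&x\ge x_0,\end{cases}
\]
\[
r=\nu\eta'+\frac{\eta''}6-\frac\ell2,\qquad\chi(x)=\int_x^\infty r(s)\exp\Big(-2\int_x^s\ell\Big)ds .
\]
By (\ref{eq:G}), both formulas for $\eta$ give $\alpha$ at $x_0$.

\begin{lemma}\label{lem:profile}
The following hold, with constants independent of $\beta$.

(i) $\eta'=\gamma+2\eta\ell-\ell^2$ and $\chi'=2\ell\chi-r$. Also $0<\eta'\le1/2$ and $|\chi|\le1/4$. On $[0,x_0]$ we have $\nu\le\eta\le\alpha$. On $[x_0,\infty)$ we have $\nu-\eta\ge(\nu-\alpha)/2$.

(ii) Where $|\nu|\le3$, the functions $\eta,\eta',\eta'',\ell,\chi,\chi'$ are bounded and Lipschitz.

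(iii) Where $|\nu|\ge1$, regard $\rho_0=2\eta-\nu$ and $\rho_1=2\chi$ as functions of $\nu$, and let $Kf=f'/2-\nu f$. Then $\rho_i^{(j)}=O(|\nu|^{-j-1})$ for $j\le3$, and
\[
K\rho_0=-c,\qquad K\rho_1=-(\rho_0/2+\nu\rho_0'-\rho_0''/6).
\]
\end{lemma}
\begin{proof}
By symmetry take $x\ge0$. The equation for $\eta'$ follows by differentiating on each piece. It gives $\eta''=2\eta\eta'$ below $x_0$, and $\eta''=2\nu\eta'+2(\eta-\nu)=cM''(\nu)$ above $x_0$. These agree at $x_0$ and are nonnegative. So $\eta'$ increases from $\gamma$ to $1/2$, which yields the comparisons of $\eta$ with $\nu$.

Below $x_0$ we have $\eta''\le\eta=\ell$. Above it, $\eta''\le\eta''(x_0)\le\alpha\le\ell$. Since also $\nu\le\ell$, we get $|r|\le\ell/2$ and hence $|\chi|\le1/4$. The equation for $\chi'$ is immediate, and $\chi'(0)=0$. Finally, $\eta'''$ equals $2\eta'^2+2\eta\eta''$ or $cM'''(\nu)$, so it is bounded. This proves (i) and (ii).

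For (iii), $\rho_0=2cM$ gives $K\rho_0=-c$. Differentiating gives $K\rho_0^{(j)}=j\rho_0^{(j-1)}$ for $j\ge1$. In particular $\nu\rho_0'=\rho_0''/2-\rho_0$, so
\[
r=\frac{\nu\rho_0'}2+\frac{\rho_0''}{12}=\frac{\rho_0''}3-\frac{\rho_0}2=\frac{\rho_0}2+\nu\rho_0'-\frac{\rho_0''}6 .
\]
By (i), $K\rho_1=-r$. The only bounded solution of this equation is $\rho_1=\rho_0'/2-\rho_0'''/9$. The decay estimates follow from those for $M$.
\end{proof}

\begin{theorem}\label{thm:lossy}
There is an absolute constant $C$ such that, for all $B\ge1$ and $0<p\le1$,
\[
\Big|\mu_H\bar\Delta_B^*(\mu_H,p)-\frac1p+G\big((B-1)\sqrt p\big)\Big|\le Cp .
\]
\end{theorem}
\begin{proof}
Since $0\le\bar\Delta_B^*\le1/p$, we may assume that $p$ is below a small absolute constant. All implied constants are absolute. Put
\[
\delta=\eps^2=\ln(1/q),\qquad\beta=(B-1)\eps,\qquad c=G(\beta),\qquad\sigma=1/p-1/\delta=1/2+O(\delta).
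\]
By Lemma~\ref{lem:G}, $|c-G((B-1)\sqrt p)|\le\ln(\eps/\sqrt p)=O(p)$. So it suffices to show that $\bar\Delta_B^*=1/p-c+O(\delta)$.

\emph{Step 1: coordinates.} Let $X_e=\eps(a_e-1/\delta)$, and define the continuous function
\[
x(y)=\begin{cases}-\beta/2+X_{B-1},&X_{B-1}\le0,\\ \beta/2+\eps^{-1}\ln(\delta y),&X_0\le0\le X_{B-1},\\ \beta/2+X_0,&X_0\ge0.\end{cases}
\]
The functions of Lemma~\ref{lem:profile} are evaluated at $x(y)$. In the three cases, $\nu$ equals $X_{B-1}$, $0$ and $X_0$ respectively. With $z=\eps^{-1}\ln y$ we have $dx/dz=1+\eps\nu$, and $[qy,y]$ corresponds to $[z-\eps,z]$.

We claim that $\ell$ is the point of $[X_0,X_{B-1}]$ nearest to $\eta$. For $|x|\ge x_0$ this follows from Lemma~\ref{lem:profile}(i). For $|x|<x_0$ we must check that $\eta$ lies in the interval.

If $0\le x<x_0$, then $X_0\le\nu\le\eta\le x\le X_{B-1}$. The last inequality holds because $X_{B-1}=(e^{\eps(x+\beta/2)}-1)/\eps$ in the second case and $X_{B-1}\ge X_0+\beta$ in the third. If $-x_0<x<0$, then $\delta y\le e^{\eps x}$. For $\eps\le1/2$ this gives
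\[
X_0\le(e^{\eps x}-1)/\eps\le\max(x/2,-1)\le\eta\le\nu\le X_{B-1}.
\]

\emph{Step 2: the test function.} Set
\[
\theta=\eta+\eps(\chi+\sigma/2),\qquad m=1/\delta+\theta/\eps,\qquad g'(y)=\max_{0\le e<B}q^{-e}(2m-a_e),
\]
and let $w_g(y)=g(y)-g(qy)$. By construction, $\min_{e<B}H_eg=2m-w_g$. Since $yg'=\max_{e<B}a_e(2m-a_e)$, the maximum is attained at the point $a$ of $\{a_0,\dots,a_{B-1}\}$ nearest to $m$.

By Lemma~\ref{lem:profile}(i), $a=a_0$ when $\nu\ge1$, and $a=a_{B-1}$ when $\nu\le-1$. In both cases
\begin{equation}\label{eq:tail}
a=(1+\eps\nu)/\delta,\qquad 2m-a=1/p+\rho(\nu)/\eps,\qquad\text{where }\rho=\rho_0+\eps\rho_1 .
\end{equation}
When $|\nu|\le3$, both $m$ and $a$ equal $1/p+O(1/\eps)$. Hence $g'$ is positive, continuous and bounded. The next two steps show that, for all $y$,
\begin{equation}\label{eq:res}
2m-w_g=1/p-c+O(\delta).
\end{equation}

\emph{Step 3: the region $|\nu|\le2$.} On $[qy,y]$ we have $|\nu|\le3$. If $m\in[a_0,a_{B-1}]$, it is within $pm=O(1)$ of some $a_e$. So maximizing $a(2m-a)=m^2-(m-a)^2$ over the whole interval $[a_0,a_{B-1}]$ changes $yg'$ by $O(1)$. Consequently
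\[
\delta yg'=\frac1\delta+\frac{2\theta}\eps+\max_{X_0\le X\le X_{B-1}}(2\theta X-X^2)+O(\delta).
\]
The derivative of the last maximum in $\theta$ is twice the projection of $\theta$ on the interval, which is Lipschitz. By Step 1 and Lemma~\ref{lem:profile}(i), the maximum therefore equals $\eta'-\gamma+2\eps\ell(\chi+\frac14)+O(\delta)$.

Let $\langle\cdot\rangle$ denote the average over $[z-\eps,z]$. Then $w_g=\langle\delta yg'\rangle$, so
\[
2m-w_g=\frac1\delta+\gamma+\frac2\eps\big(\theta-\langle\theta\rangle\big)-\langle\eta'\rangle-2\eps\ell\big(\chi+\tfrac14\big)+O(\delta).
\]
We have $d\theta/dz=\eta'+\eps(\chi'+\nu\eta')+O(\delta)$. Lemma~\ref{lem:profile}(ii) now gives
\begin{align*}
\frac2\eps\big(\theta-\langle\theta\rangle\big)&=\frac2{\eps^2}\int_0^\eps(\eps-s)\frac{d\theta}{dz}(z-s)\,ds=\eta'+\eps\Big(\chi'+\nu\eta'-\frac{\eta''}3\Big)+O(\delta),\\
\langle\eta'\rangle&=\eta'-\eps\eta''/2+O(\delta).
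\end{align*}
The terms of order $\eps$ add up to $\eps(\chi'-2\ell\chi+r)=0$. Since $1/\delta+\gamma=1/p-c+O(\delta)$, (\ref{eq:res}) follows.

\emph{Step 4: the region $|\nu|\ge2$.} Here $[qy,y]$ corresponds to $[\nu-s,\nu]$, where
\[
s=\eps pa=\eps\big(1-\delta/2+O(\delta^2)\big)(1+\eps\nu)=O(\eps|\nu|).
\]
Every point of this interval has absolute value at least $|\nu|/2$. By (\ref{eq:tail}), $w_g=a+\delta^{-1}\int_{\nu-s}^\nu\rho$. Taylor's formula and Lemma~\ref{lem:profile}(iii) give
\begin{align*}
2m-w_g&=\frac1p+\frac\rho\eps-\frac1\delta\Big(s\rho-\frac{s^2}2\rho'+\frac{s^3}6\rho''+O(s^4\nu^{-4})\Big)\\
&=\frac1p+K\rho+\eps\Big(\frac\rho2+\nu\rho'-\frac{\rho''}6\Big)+O(\delta)=\frac1p-c+O(\delta).
\end{align*}
This completes (\ref{eq:res}). Lemma~\ref{lem:shoot} and Proposition~\ref{prop:opt}(iv) yield $\bar\Delta_B^*\le1/p-c+O(\delta)$.

\emph{Step 5: the full battery.} The lower bound also requires control of $H_B$. Write $A=a_{B-1}$, and choose $C_1$ with $|\rho|\le C_1/(2|\nu|)$ for $|\nu|\ge1$. Put
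\[
b(A)=(2C_1+4)(1-2pA)^+,\qquad g_1'=g'+q^{1-B}b(A).
\]
For $e<B$ we have $H_eg_1-H_eg\ge b(A)-pA\,b(qA)$. This is at least $-O(p)$, because $b(qA)>0$ implies $pA\le1$ and $b(qA)\le b(A)+O(p)$.

It remains to check that $H_Bg_1\ge1/p$. If $\nu\ge-1$, then $yg'\ge(1/p-O(1/\eps))^2$, so
\[
H_Bg_1\ge a_B+yg'/a_B\ge2\sqrt{yg'}\ge1/p .
\]
If $\nu\le-1$, then (\ref{eq:tail}) gives
\[
H_Bg_1=A/q+q\big(1/p+\rho/\eps+b(A)\big).
\]
For $pA\ge1/4$ this is at least $5/(4p)-O(1/\eps)\ge1/p$. For $pA<1/4$ we have $|\nu|\ge1/(2\eps)$ and $b(A)\ge C_1+2$, so it is at least $q(1/p+2)\ge1/p$. Thus $Hg_1\ge1/p-c-O(\delta)$, and Lemma~\ref{lem:lower} finishes the proof.
\end{proof}

\begin{corollary}
For fixed $B\ge2$, as $p\to0$,
\[
\mu_H\bar\Delta_B^*(\mu_H,p)=\frac1p-(B-1)\sqrt{\frac p{4\pi}}+O(B^2p).
\]
\end{corollary}

This follows from the expansion of $G$ at zero. An infinite battery gains $1/(2\mu_H)$ over zero-wait, so $2G((B-1)\sqrt p)$ is the fraction of that gain obtained with $B$ units, up to $O(p)$. Numerically, $G(\beta)=1/4$ at $\beta\approx1.64$. For small $p$, half of the gain thus requires about $1.64/\sqrt p$ units, whereas two units suffice on the lossless channel \cite{BSUM2019}.

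\subsection{Large Batteries}

Once $B$ is of order $1/p$, the error in Theorem~\ref{thm:lossy} is as large as the excess over the infinite battery value. The following theorem covers that range too.

\begin{theorem}\label{thm:large}
There is an absolute constant $C$ such that, for all $B\ge1$ and $0<p\le1$,
\[
\mu_H\bar\Delta_B^*(\mu_H,p)=\frac{2-p}{2p}\Big(1+\frac{\pi^2}{B_{\rm eff}^2}\Big)
\]
for a number $B_{\rm eff}>0$ satisfying $B-C\le B_{\rm eff}\le B+C/\sqrt p$.
\end{theorem}
\begin{proof}
\emph{Step 1: a periodic equation.} Put $\lambda_\infty=(1+q)/(2p)$ and $\Gamma=\lambda/\lambda_\infty-1$. For $y>0$ and $b\ge-1$, let
\[
V(y,b)=\sup_{a\in yq^{\mathbb Z}}a\big(2\lambda_\infty(1+b)-a\big).
\]
For $b>-1$ the maximizer lies in $[q\tau,\tau]$, where $\tau=(1+b)/p$. Hence
\[
\int_{qy}^yV(v,b)\frac{dv}v=\int_{q\tau}^\tau\big((1+q)\tau-a\big)da=\lambda_\infty(1+b)^2 .
\]
Let $\hat a(y)$ be the point of $yq^{\mathbb Z}$ in $(q/p,1/p]$, which is a maximizer for $b=0$. In this proof, $x$ denotes a new coordinate with $dx=\hat a\,dy/y$. It satisfies $x(qy)=x(y)-1$. Define
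\[
R(x,b)=\frac{V(y,b)-V(y,0)}{2\lambda_\infty\hat a(y)}-b .
\]
Then $R$ is nonnegative, $1$-periodic in $x$ and convex in $b$. Moreover, $b+R(x,b)$ is nondecreasing in $b$, and
\begin{equation}\label{eq:R}
\int_0^1R(x,b)\,dx=b^2/2 .
\end{equation}
For $0<b\le1/2$, convexity shows that $R(x,\cdot)$ is Lipschitz on $[-b,b]$ with constant $(R(x,2b)+R(x,-2b))/b$. The integral of this constant over a period is $4b$.

For $k>0$, consider the order-preserving operator
\[
Sf(x)=\frac{k^2}2+\int_{x-1}^x\big(f(v)+R(v,f(v))\big)dv .
\]
Define $\xi(x)>-1$ by $\lambda+w(y)=2\lambda_\infty(1+\xi)$. By (\ref{eq:ivp}), $yu(y)\le V(y,\xi)$. So $\xi\le S\xi$ everywhere if $k^2\ge\Gamma$.

For $B\ge3$, let $I=[x(y_{B-1}),x(y_1)]$. On $I$ the maximum in (\ref{eq:ivp}) is attained at some $1\le e\le B-2$. Concavity in $a$ then gives $yu(y)=V(y,\xi)$. So $\xi(x)\ge S\xi(x)$ if $k^2\le\Gamma$ and $[x-1,x]\subset I$.

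\emph{Step 2: barriers.} For a constant $\kappa$, let $\psi$ solve
\[
\psi'=\frac{\omega^2}{1+\psi/3+\kappa\omega^2},\qquad\omega=\sqrt{k^2+\psi^2}.
\]
We work where $\omega$ is small and $|\kappa|\omega\le1$. The implied constants in the derivation of (\ref{eq:barrier}) are then independent of $p$, $k$ and $\kappa$. We have
\[
\psi'=\omega^2+O(\omega^3),\qquad\psi''=2\psi\psi'+O(\omega^4),\qquad\psi'''=O(\omega^4),
\]
and $\omega$ changes by a factor $1+O(\omega)$ over intervals of bounded length. Put $d=S\psi-\psi$. By (\ref{eq:R}) and the Lipschitz bound, $d=(\omega^2-\psi')/2+O(\omega^3)=O(\omega^3)$. The same bound then gives
\[
(S^2\psi-S\psi)(x+1)=\int_x^{x+1}d+O(\omega^4).
\]
With the triangular kernel $\Lambda(v)=(1-|v-x|)^+$,
\[
\int_x^{x+1}d=\frac{k^2}2-\Big(\int_x^{x+1}\psi-\int\Lambda\psi\Big)+\int\Lambda(v)R(v,\psi(v))\,dv .
\]
By Taylor's formula at $x$, the bracket is $\psi'/2+\psi''/12+O(\omega^4)=\psi'(1+\psi/3)/2+O(\omega^4)$.

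In the last integral put $b=\psi(x)$, let $R_b$ be the right derivative of $R$ in $b$, and write
\[
R(v,\psi(v))=R(v,b)+R_b(v,b)(\psi(v)-b)+Q(v).
\]
Every $1$-periodic $f$ satisfies $\int\Lambda f=\int_0^1f$ and $\int\Lambda(v)(v-x)f(v)\,dv=0$. So the first term contributes $b^2/2$. The second contributes $O(\omega^4)$, since $\psi(v)-b=\psi'(x)(v-x)+O(\omega^3)$ and $\int_0^1|R_b|=O(\omega)$. By convexity,
\[
0\le Q(v)\le R(v,b+j)+R(v,b-j)-2R(v,b),
\]
where $j=\max_{|v-x|\le1}|\psi(v)-b|=O(\omega^2)$. By (\ref{eq:R}), $Q$ contributes at most $j^2$. Altogether,
\begin{equation}\label{eq:barrier}
(S^2\psi-S\psi)(x+1)=\tfrac12\kappa\omega^2\psi'+O(\omega^4).
\end{equation}

Fix a large absolute constant $\kappa_0$ and then a small absolute constant $s_0$. Take $\kappa=\pm\kappa_0$, $k\le s_0$ and $|\psi|\le3s_0$, and put $\phi=S\psi=\psi+O(\omega^3)$. By (\ref{eq:barrier}), $S\phi-\phi$ has the strict sign of $\kappa$. For $0<s\le s_0$, the function $\psi$ goes from $-2s$ to $2s$ over a length
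\begin{equation}\label{eq:time}
\int_{-2s}^{2s}\Big(\frac{1+v/3}{k^2+v^2}+\kappa\Big)dv=\frac\pi k+O(1/s).
\end{equation}

\emph{Step 3: the upper bound on $B_{\rm eff}$.} Let $s=s_0\sqrt p$, and suppose that $0<k\le s$ and $k^2\ge\Gamma$. By Proposition~\ref{prop:opt}(iii), $w(y)\le\lambda pq^{-B}y$. For $y\le y_-:=q^B(1-8s)/p$ this gives
\[
1+\xi\le(1+s^2)(1-4s)\le1-3s .
\]
Also $y/p\le yu(y)\le V(y,\xi)\le\lambda_\infty^2(1+\xi)^2$. So $\xi\ge3s$ at $y_+:=(1+3s)^2/p$. The distance between the two points is
\[
x(y_+)-x(y_-)\le\frac{\ln(y_+/y_-)}{\ln(1/q)}+1=B+O(p^{-1/2}).
\]

Take $\kappa=-\kappa_0$ and $\psi(x(y_-))=-2s$. Then $\xi<\phi$ on the unit interval ending at $x(y_-)$. At a first later contact we would have $\xi\le S\xi\le S\phi<\phi$, which is absurd. So $\xi<\phi<3s$ until $\psi$ reaches $2s$. By (\ref{eq:time}),
\begin{equation}\label{eq:kbound}
\pi/k\le B+O(p^{-1/2}).
\end{equation}
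If $\Gamma\le0$, then $k$ could be arbitrarily small, contradicting (\ref{eq:kbound}). So $\Gamma>0$, and we set $B_{\rm eff}=\pi/\sqrt\Gamma$. If $\sqrt\Gamma\le s$, take $k=\sqrt\Gamma$ in (\ref{eq:kbound}). Otherwise $B_{\rm eff}\le\pi/s$. In both cases $B_{\rm eff}\le B+O(p^{-1/2})$.

\emph{Step 4: the lower bound on $B_{\rm eff}$.} We may assume $B\ge3$. Take $k=\min(\sqrt\Gamma,s_0)$. Since $y_{e+1}\le qy_e$, the interval $I$ has length at least $B-2$. By Proposition~\ref{prop:opt}, $\xi$ increases on $I$, and $-1<\xi\le p\tau_1-1\le3$ there. So $\xi\ge S\xi$ and (\ref{eq:R}) give
\[
\xi(x)\ge\xi(x-1)+\xi(x-1)^2/2\quad\text{whenever }[x-1,x]\subset I .
\]
Hence the parts of $I$ where $|\xi|>s_0$ have total length $O(1)$.

Let $I'$ be the remaining interval. If its length exceeds one, take $\kappa=\kappa_0$ and start $\psi$ from $-2s_0$ at its left end. Then $\phi<\xi$ on the first unit interval. At a first contact in $I'$ we would have $\xi\ge S\xi\ge S\phi>\phi$. So there is no contact, and $\psi$ cannot reach $2s_0$ in $I'$. By (\ref{eq:time}), $B\le\pi/k+O(1)\le B_{\rm eff}+O(1)$.
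\end{proof}

The order $p^{-1/2}$ in Theorem~\ref{thm:large} cannot be reduced. For fixed $B$ and $p\to0$, Theorem~\ref{thm:lossy} gives $B_{\rm eff}\sim\pi\sqrt{2/p}$.

\begin{corollary}\label{cor:all}
Along any sequence of pairs $(B,p)$ with $B/p\to\infty$,
\[
\mu_H\bar\Delta_B^*(\mu_H,p)-\frac{2-p}{2p}\ \sim\ \frac{2-p}2\Big(\frac12-G\big((B-1)\sqrt p\big)\Big).
\]
\end{corollary}
\begin{proof}
Pass to a subsequence on which $(B-1)\sqrt p$ has a limit in $[0,\infty]$. If the limit is finite, then $p\to0$ and the right side stays away from zero, so Theorem~\ref{thm:lossy} applies. If it is infinite, then $B_{\rm eff}\sim B$. By Theorem~\ref{thm:large} and Lemma~\ref{lem:G}, both sides are then asymptotic to $(2-p)\pi^2/(2pB^2)$.
\end{proof}

\begin{thebibliography}{14}

\bibitem{Kaul2012}
S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{IEEE INFOCOM}, 2012, pp. 2731--2735.

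\bibitem{survey}
R.~D. Yates, Y.~Sun, D.~R. Brown, S.~K. Kaul, E.~Modiano, and S.~Ulukus, ``Age of information: An introduction and survey,'' arXiv:2007.08564.

\bibitem{BCU2015}
B.~T. Bacinoglu, E.~T. Ceran, and E.~Uysal-Biyikoglu, ``Age of information under energy replenishment constraints,'' in \emph{ITA}, 2015, pp. 25--31.

\bibitem{Yates2015}
R.~D. Yates, ``Lazy is timely: Status updates by an energy harvesting source,'' in \emph{IEEE ISIT}, 2015, pp. 3008--3012.

\bibitem{BU2017}
B.~T. Bacinoglu and E.~Uysal-Biyikoglu, ``Scheduling status updates to minimize age of information with an energy harvesting sensor,'' in \emph{IEEE ISIT}, 2017, arXiv:1701.08354.

\bibitem{Wu2018}
X.~Wu, J.~Yang, and J.~Wu, ``Optimal status update for age of information minimization with an energy harvesting source,'' \emph{IEEE Trans. Green Commun. Netw.}, vol.~2, no.~1, pp. 193--204, 2018.

\bibitem{Arafa2020}
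A.~Arafa, J.~Yang, S.~Ulukus, and H.~V. Poor, ``Age-minimal transmission for energy harvesting sensors with finite batteries: Online policies,'' arXiv:1806.07271.

\bibitem{BSUM2019}
B.~T. Bacinoglu, Y.~Sun, E.~Uysal, and V.~Mutlu, ``Optimal status updating with a finite-battery energy harvesting source,'' arXiv:1905.06679.

\bibitem{Feng2021}
S.~Feng and J.~Yang, ``Age of information minimization for an energy harvesting source with updating erasures: Without and with feedback,'' arXiv:1808.05141.

\bibitem{Arafa2022}
A.~Arafa, J.~Yang, S.~Ulukus, and H.~V. Poor, ``Timely status updating over erasure channels using an energy harvesting sensor: Single and multiple sources,'' arXiv:2109.06855.

\bibitem{ALL}
O.~Alvarez, J.-M. Lasry, and P.-L. Lions, ``Convex viscosity solutions and state constraints,'' \emph{J. Math. Pures Appl.}, vol.~76, pp. 265--288, 1997.

\bibitem{Evans}
L.~C. Evans, ``The perturbed test function method for viscosity solutions of nonlinear PDE,'' \emph{Proc. Roy. Soc. Edinburgh Sect. A}, vol. 111, pp. 359--375, 1989.

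\bibitem{LS}
M.~Lifshits and E.~Setterqvist, ``Energy of taut strings accompanying Wiener process,'' \emph{Stochastic Process. Appl.}, vol. 125, pp. 401--427, 2015.

\bibitem{BY}
J.~Bertoin and M.~Yor, ``Exponential functionals of L\'evy processes,'' \emph{Probability Surveys}, vol.~2, pp. 191--212, 2005.

\end{thebibliography}
\end{document}
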